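# On the Exact Scope and Graph Complexity of GNN Universality for Conic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing graph neural networks (GNNs) are known to approximate the feasibility and optimal solutions of second-order and $p$-order cone programs, for a fixed size and a fixed distribution. We determine exactly which constraints admit such a theorem. Let a constraint $Ax+b\in K$, with $K$ closed, be represented by a copy of a fixed graph. *GNNs are universal if and only if $K$ is convex and the Weisfeiler–Lehman colors of that graph determine the Euclidean projection onto $K$.* Every closed convex set has such a graph. The proof needs no constraint qualification. For semialgebraic $K$ it gives one sequence of networks that converges on every instance of every size, including weakly infeasible instances and those with an unattained optimum. For second-order cone programs these networks are explicit and have width four. We also find the cost of respecting the symmetry of a $d\times d$ matrix constraint. The smallest universal graph has $(\frac12+o(1))d^3$ edges for the semidefinite cone and $2^{\Theta(d)}$ edges for the copositive cone.

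## 1 Introduction

Conic programs model problems in power systems, control and statistics, and they often have to be solved repeatedly with changing data. Learning-to-optimize methods train a predictor for this purpose. GNNs are a natural choice because they respect reorderings of variables and constraints.

Their expressive power has been established one problem class at a time. Universality holds for linear programs (Chen et al., 2022), convex quadratic programs (Chen et al., 2024) and convex quadratically constrained programs (Wu et al., 2024). The paper we build on, cited as [SOCP], represents a second-order cone by a star graph. Its main theorem (Theorem 2 there) states that, for each instance size, distribution and tolerance, some GNN approximates the feasibility, boundedness, optimal value, attainability and least-norm solution of a second-order cone program (SOCP) with high probability. It extends to $p$-order cones through the separability of the $\ell_p$ norm.

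That theorem does not say how far universality extends. Its Stone–Weierstrass proof also gives no control over the network. This paper makes the following contributions.

▷ We give a necessary and sufficient condition for universality, for an arbitrary closed constraint set and an arbitrary connected graph representing it (Theorems 1 and 2). Every closed convex set satisfies the condition with a suitable graph, and no nonconvex set does.

▷ We strengthen the conclusion, already for SOCPs. One explicit sequence of width-four networks, in the unchanged architecture of [SOCP], works for all sizes, distributions and tolerances, and it converges on every instance (Corollary 1).

▷ We determine the size of the smallest symmetric universal representation of the semidefinite cone, including the leading constant. For the copositive cone we show that this size is exponential (Theorem 3).

To our knowledge, no earlier work gives such a characterization, or a lower bound of this kind that holds for all symmetric constraint graphs.

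## 2 Related Work

**GNN expressivity for optimization.** The universality theorems above use the Weisfeiler–Lehman (WL) test. Counterexamples are known for integer variables (Chen et al., 2023) and nonconvex quadratic constraints (Wu et al., 2024). A second line of work unrolls first-order solvers for linear and quadratic programs (Li et al., 2024; Yang et al., 2024). Our results show that the two approaches have the same reach: whenever message passing is universal, an unrolled penalty method is universal.

The closest result beyond SOCP is due to Qian & Morris (2026). They show that two WL variants fail on semidefinite programs (SDPs). They also show, by simulating a primal–dual method, that a folklore 2-WL variant of cubic cost determines the least-norm solution. Our graph for the semidefinite cone is a form of their refinement. Its analysis uses closure under squaring, as in Permenter & Parrilo (2016). The matching lower bound is new.

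**Symmetry and convex programs.** Averaging over WL color classes reduces linear programs (Grohe et al., 2014). Zhu & Chen (2026) give sufficient conditions for such a reduction in differentiable convex programs. Atserias & Fijalkow (2018) show that optimization over explicitly bounded convex sets reduces to separation in counting logic, and that SDP feasibility has bounded WL dimension. This is a higher-dimensional precursor of our sufficiency result. Liu et al. (2017) diagnose pathological conic programs with Douglas–Rachford splitting. We use classical quadratic penalties and Tikhonov regularization.

**Lower bounds under symmetry.** We use the support method for symmetric circuits (Anderson & Dawar, 2017; Dawar & Wilsenach, 2020) and the graphs of Cai et al. (1992). Symmetric circuits have also been applied to permutation-invariant networks in *The Cost of Symmetry* (2026).

## 3 Problem Definition and Open Issues

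We study the programs

$$\min_{l\le x\le r}\ e^\top x\quad\text{s.t.}\quad A_ix+b_i\in K_i,\quad i\in[m],\tag{1}$$

where $x\in\mathbb R^n$, each $K_i$ is nonempty and closed, and the bounds may be infinite. SOCP is the case in which each $K_i$ is a half-line or a second-order cone. We write $\Pi_K$ for the Euclidean projection onto a closed convex set $K$.

**Open issues.** For which sets, and which graph representations, are GNNs universal? Must the network depend on the size and the distribution of the instances? How large must the graph be?

## 4 Methodology

### 4.1 Graph Representation of Conic Programs

A *gadget* is a finite connected graph $H$ with labeled nodes, unit edge weights and a nonempty set $E$ of nodes called *ports*. No port shares a label with a non-port. A *constraint type* is a pair $(K,H)$, where $K\subseteq\mathbb R^E$ is nonempty and closed. A *language* $\mathcal L$ is a finite set of types whose gadgets use disjoint sets of labels.

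Suppose each constraint of (1) has a type $(K_i,H_i)\in\mathcal L$. The graph of the program consists of:

- a node for each variable $j$, with feature $(e_j,l_j,r_j)$, where an infinite bound is encoded by a flag;
- a copy of $H_i$ for each constraint $i$, with the labels as features and the additional feature $b_{i,p}$ at port $p$;
- an edge of weight $(A_i)_{pj}$ between variable $j$ and port $p$ of copy $i$.

In [SOCP], the gadget of a linear inequality is a single node. The gadget of a cone is a star whose center (the major node) and leaves (the minor nodes) are all ports.

### 4.2 Message Passing

A GNN embeds the features as states $h_u$ and applies finitely many rounds

$$h_u\leftarrow g\Big(h_u,\ \sum_v w_{uv}f(h_v)\Big).$$

Its output is a function of $\sum_u h_u$ or, at a variable node $v$, a function of $(h_v,\sum_uh_u)$. As in [SOCP], all these functions are continuous and may vary between rounds. The *width* is the largest dimension of a state.

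On the graphs of [SOCP] this is the class of SOCP-GNNs. One of their layers consists of four rounds. Conversely, one layer can perform any round if nodes keep their old states in spare coordinates. Labels recording the cone dimension are redundant there, since a center can count its leaves.

The networks that we construct run gradient descent on

$$J(x)=e^\top x+\tfrac\eta2\|x\|^2+\lambda\varphi(x),$$

where

$$\varphi(x)=\tfrac12\sum_i\operatorname{dist}^2(A_ix+b_i,K_i)+\tfrac12\|(l-x)_+\|^2+\tfrac12\|(x-r)_+\|^2 .$$

Given $T\in\mathbb N$, $\eta\in(0,1)$ and $M>1$, put $\lambda=T^{1/3}$ and

$$x^0=0,\qquad x^{t+1}=x^t-\lambda^{-2}\nabla J(x^t),\qquad \hat x=x^T,\qquad \hat V=J(\hat x).\tag{2}$$

Let $\operatorname{clip}(s)=\min(1,s_+)$. The predictor $F_{T,\eta,M}$ returns

$$\operatorname{clip}(M-\hat V),\quad \operatorname{clip}(M+\hat V),\quad \hat V,\quad \operatorname{clip}(M-\|\hat x\|),\quad \hat x\tag{3}$$

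for feasibility, boundedness, optimal value, attainability and optimal solution, respectively.

## 5 Universality

### 5.1 Basic Definitions

**Definition 5.1 (Instances).** $\mathcal G_{\mathcal L}$ is the space of all programs over $\mathcal L$, of all sizes. It is a countable disjoint union of Euclidean spaces.

**Definition 5.2 (Targets).** We use the five targets of [SOCP]:

- the indicator of feasibility;
- for feasible programs, the indicator of boundedness;
- for feasible bounded programs, the infimum $v^*$;
- for the same programs, the indicator that $v^*$ is attained;
- for convex programs with attained infimum, the optimal solution $x^*$ of least norm.

A predictor is *$\delta$-correct* on a program if, among the targets defined there, it returns the indicators exactly and returns $v^*$ and $x^*$ within distance $\delta$.

### 5.2 Separation Power of the Weisfeiler–Lehman Test

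For $y\in\mathbb R^E$, let $H_y$ be the gadget in which node $u$ has the initial color $(\text{label of }u,\ y_u)$, with $y_u=0$ at non-ports. Each WL round appends to a node's color the multiset of its neighbors' colors. Write $(y,u)\sim(y',u')$ if $u$ in $H_y$ and $u'$ in $H_{y'}$ have equal colors in every round. We then say that they have the same *stable color*.

**Definition 5.3 (Admissible type).** A type $(K,H)$ is *admissible* if $K$ is convex and, for all $y,y'\in\mathbb R^E$ and $p,p'\in E$,

$$(y,p)\sim(y',p')\ \Longrightarrow\ \Pi_K(y)_p=\Pi_K(y')_{p'}.$$

This condition concerns only the set and its gadget. If it fails, universality fails on very small programs.

**Theorem 1.** *Suppose $(K,H)$ is not admissible. Then there are a feasible and an infeasible program on which every GNN gives the same output. Each has two variables in $[0,1]$ and two constraints of type $(K,H)$.*

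Under the uniform distribution on these two programs, every GNN misses the feasibility indicator by at least $1/2$ with probability at least $1/2$. The proof is in Appendix A.1.

### 5.3 Universal Approximation

**Theorem 2.** *Suppose every type in $\mathcal L$ is admissible. Then $F_{T,\eta,M}$ is a GNN on $\mathcal G_{\mathcal L}$ with $O(T)$ rounds and width $O(1)$, where the constants depend only on $\mathcal L$. Moreover:*

*(i) For every Borel probability measure $\mathbb P$ on $\mathcal G_{\mathcal L}$ and all $\delta,\epsilon>0$, there are $T,\eta,M$ such that*

$$\mathbb P\{F_{T,\eta,M}\text{ is not }\delta\text{-correct}\}<\epsilon .$$

*(ii) Suppose also that the sets in $\mathcal L$ are semialgebraic, and put $F_T=F_{T,\,1/\log T,\,\log\log T}$ for $T\ge16$. For every $I\in\mathcal G_{\mathcal L}$ and $\delta>0$, the network $F_T$ is $\delta$-correct on $I$ for all large $T$. In particular, $\mathbb P\{F_T\text{ is not }\delta\text{-correct}\}\to0$ for every $\mathbb P$.*

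Theorems 1 and 2 together say that **GNNs are universal for a language if and only if all its types are admissible**. The proof of Theorem 2 is in Appendices A.2–A.4. For SOCP it takes the following form.

**Corollary 1.** *There is an explicit sequence of SOCP-GNNs, independent of the numbers of variables and constraints and of the cone dimensions, that is eventually $\delta$-correct on every SOCP for every $\delta>0$. Its $T$-th member has $T+1$ layers, of which the first $T$ are identical. The width is four, or six if infinite bounds are allowed.*

This implies the main theorem of [SOCP], with the sequence of networks now chosen before the size, the distribution and the tolerances.

**Remark 1.** Part (ii) covers infeasible programs whose constraint violation can be made arbitrarily small, as well as programs with a duality gap. Its semialgebraic hypothesis cannot simply be dropped (Appendix A.4).

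## 6 Complexity of Universal Graph Representations

We now ask which sets have admissible gadgets, and how many edges they need. The number of edges determines the number of messages per round inside a constraint.

A representation should respect the symmetries of the constraint. Let $\Gamma$ be a group of permutations of $E$, acting by $(\gamma y)_{\gamma p}=y_p$. A gadget is *$\Gamma$-symmetric* if $(y,p)\sim(\gamma y,\gamma p)$ for all $y$, $p$ and $\gamma\in\Gamma$. This says that message passing on the gadget is equivariant at the ports. It holds whenever each $\gamma$ extends to a label-preserving automorphism.

Let $\operatorname{size}_\Gamma(K)$ be the least number of edges of a $\Gamma$-symmetric gadget $H$ for which $(K,H)$ is admissible.

For symmetric $d\times d$ matrices, the ports are the sets $\{i\}$ and $\{i,j\}$, with coordinates $Y_{ii}$ and $\sqrt2\,Y_{ij}$. The group $\mathrm{Sym}(d)$ permutes rows and columns simultaneously. A matrix is *copositive* if $\xi^\top Y\xi\ge0$ for all $\xi\ge0$.

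**Theorem 3.**

*(a) Every nonempty closed convex $\Gamma$-invariant set $K\subseteq\mathbb R^E$ has $\operatorname{size}_\Gamma(K)\le2|\Gamma||E|$.*

*(b) Let $H$ be a star whose nodes are all ports and whose center has its own label. Then $(K,H)$ is admissible if and only if $K$ is convex and invariant under label-preserving permutations of the leaves.*

*(c) For $d\ge16$, the semidefinite cone satisfies*

$$\tfrac12d(d-1)(d-2)\ \le\ \operatorname{size}_{\mathrm{Sym}(d)}(\mathbb S^d_+)\ \le\ \tfrac12d^2(d-1).$$

*The upper bound holds for every $d$ and every nonempty closed convex set of symmetric matrices that is invariant under orthogonal conjugation.*

*(d) The copositive cone has $\operatorname{size}_{\mathrm{Sym}(d)}=2^{\Theta(d)}$.*

The proof is in Appendix B. By (a), Theorem 2(i) applies to every closed convex cone. By (b), separability is unnecessary: the unchanged star of [SOCP] handles the cone of any permutation-invariant norm. With labeled leaves it also handles exponential and power cones.

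By (c), Theorem 2(ii) applies to SDPs of any bounded block order. Part (c) also shows that no symmetric gadget avoids the cubic cost in Qian & Morris (2026), whatever the depth and width of the network.

## 7 Conclusions, Limitations, and Future Works

Message passing is universal for a class of constraints exactly when the constraints are convex and it can compute their projections. In that case bounded width suffices for all instance sizes.

Our convergence results are asymptotic. The required $T$ depends on the instance and can be enormous. Some dependence is unavoidable, because feasibility is discontinuous. For a general admissible type, the projection subnetwork may be very wide, and its last function is not explicit. The lower bounds concern gadgets that do not depend on the data, so they leave room for representations adapted to sparsity. We do not study training or generalization, and we report no experiments.

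## A Proof of the Main Theorems

A partition of a labeled graph is *equitable* if any two nodes of a cell have the same label and the same number of neighbors in each cell. We use the standard fact that the stable color classes form the coarsest equitable partition on whose cells the initial colors are constant.

### A.1 Necessity of Admissibility

Given an equitable partition of the disjoint union $H\sqcup H$, let $P$ be the operator on $\mathbb R^E\times\mathbb R^E$ that averages over each cell of ports. It is the orthogonal projection onto the vectors that are constant on cells.

**Lemma 1.** *If $P(K\times K)\subseteq K\times K$ for every equitable partition of $H\sqcup H$, then $(K,H)$ is admissible.*

*Proof.* The partition that pairs each node with its twin in the other copy is equitable. Hence $K$ contains the midpoint of any two of its points. Being closed, it is convex.

Given $w=(y,y')$, take the stable partition of $H_y\sqcup H_{y'}$, so that $Pw=w$. Let $z=(\Pi_K(y),\Pi_K(y'))$, the nearest point of $K\times K$ to $w$. Then $Pz\in K\times K$ and

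$$\|Pz-w\|=\|P(z-w)\|\le\|z-w\|.$$

The nearest point is unique, so $Pz=z$. Thus $z$ is constant on stable color classes. ∎

*Proof of Theorem 1.* By Lemma 1, there are an equitable partition and a point $z\in K\times K$ with $\bar z=Pz\notin K\times K$. Take $e=0$ and $x\in[0,1]^2$, and consider the two systems

$$\bar z+(x_1-x_2)(z-\bar z)\in K\times K,\qquad\qquad \bar z+0\cdot x\in K\times K .$$

The first is satisfied by $x=(1,0)$. The second is infeasible.

We claim that in every round of any GNN the states agree in the two programs, are constant on cells, and coincide at the two variable nodes. This holds initially. Assume it before a round. In the first program:

- The two variables send opposite messages to each port, and these cancel.
- Each variable receives $\pm\sum_p(z-\bar z)_pf(h_p)$. This is zero, because $z-\bar z$ sums to zero on every cell.

Only the messages inside the gadgets remain. They agree in the two programs, and their sums are constant on cells by equitability. The claim follows, and the outputs are equal. ∎

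**Remark 2.** Messages that depend nonlinearly on the edge weights do not remove the obstruction, once linear inequalities are allowed. Take one variable per port, require $x\in K\times K$, and require $x$ and $z$ to have the same sum on each cell. This program is feasible. Any message-passing output is constant on cells, so its distance from a feasible $x$ is at least $\|x-Px\|\ge\operatorname{dist}(\bar z,K\times K)>0$.

### A.2 Realization by a GNN

The next lemma combines power-sum encodings of multisets (Maron et al., 2019) with a standard factorization argument (see Dym & Gortler, 2025). Properness makes the factorization exact on the whole space.

**Lemma 2.** *If $(K,H)$ is admissible, then a fixed sequence of rounds on $H$ computes $\Pi_K(y)_p$ at each port $p$, for all $y\in\mathbb R^E$.*

*Proof.* Let $H$ have $N$ nodes. Let $c_0(u)$ consist of a numerical code of the label of $u$ and the value $y_u$. Set

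$$c_{t+1}(u)=\Big(c_t(u),\ \sum_{v\text{ adjacent to }u}\operatorname{mon}(c_t(v))\Big),$$

where $\operatorname{mon}$ lists all monomials of degree at most $N+1$.

These sums determine a multiset of at most $N$ vectors. Indeed, given two such multisets, choose a linear form that is injective on their union and apply Newton's identities to its values. So $c_t$ encodes exactly the WL color in round $t$.

On two copies of $H$, the partition stabilizes within $2N$ rounds. Write $c(y,p)$ for $c_{2N}(p)$ on input $y$. By admissibility, $\Pi_K(y)_p=\psi(c(y,p))$ for a function $\psi$ on the image of $c$.

The monomials include all squares, so a bound on $c_{t+1}(u)$ bounds $c_t$ at $u$ and at its neighbors. As $H$ is connected, a bound on $c(y,p)$ bounds $y$. Hence the continuous map $c$ is proper, and it maps closed sets to closed sets.

In particular, its image is closed. For closed $C\subseteq\mathbb R$, the set $\psi^{-1}(C)=c(\{(y,p):\Pi_K(y)_p\in C\})$ is closed as well. Thus $\psi$ is continuous, and Tietze's theorem extends it to the ambient space. ∎

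Put $y_i=A_ix+b_i$ and $\rho_i=y_i-\Pi_{K_i}(y_i)$. Then

$$\nabla\varphi(x)=\sum_iA_i^\top\rho_i+(x-r)_+-(l-x)_+ .$$

All nodes retain their features, and one step of (2) is performed as follows.

1. The variables send $x_j$, and the ports obtain the coordinates of $y_i$.
2. The gadgets compute $\rho_i$ by Lemma 2, using the labels to select the functions for their type. Meanwhile the variables send zero and ignore incoming messages.
3. The ports send $\rho_i$, and the variables update $x_j$.

After $T$ steps, repeat stages 1 and 2. Now $\hat V$ and $\|\hat x\|^2$ are sums of quantities known to individual nodes, so the readout can compute (3). This proves the first assertion of Theorem 2.

### A.3 The Targets as Iterated Limits

Fix a program with convex sets $K_i$ and feasible set $\mathcal X$. Let $V(\eta,\lambda)$ and $x(\eta,\lambda)$ be the minimum and the minimizer of $J$ on $\mathbb R^n$.

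Put $q_\eta(x)=e^\top x+\frac\eta2\|x\|^2$, which is at least $-\|e\|^2/(2\eta)$. If $\mathcal X\ne\emptyset$, let $v_\eta$ and $x_\eta$ be its minimum and minimizer on $\mathcal X$. Otherwise put $v_\eta=v^*=+\infty$.

**Lemma 3.**

*(a) As $\lambda\to\infty$, $V(\eta,\lambda)\to v_\eta$. If $\mathcal X\neq\emptyset$, then also $x(\eta,\lambda)\to x_\eta$.*

*(b) As $\eta\to0$, $v_\eta\to v^*\in[-\infty,\infty]$. If $\mathcal X\ne\emptyset$, then $x_\eta\to x^*$ when the infimum is attained, and $\|x_\eta\|\to\infty$ otherwise.*

*Proof.* (a) The value $V$ is nondecreasing in $\lambda$ and at most $v_\eta$. If its limit is infinite, then $\mathcal X=\emptyset$ and we are done.

Otherwise $x(\eta,\lambda)$ stays bounded, since $q_\eta$ is coercive. Also $\varphi(x(\eta,\lambda))\to0$, since $q_\eta$ is bounded below. Every cluster point $\bar x$ is therefore feasible and satisfies $q_\eta(\bar x)\le\lim V\le v_\eta$. Hence $\bar x=x_\eta$ and $\lim V=v_\eta$.

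(b) Assume $\mathcal X\ne\emptyset$. For every $x\in\mathcal X$ we have $v^*\le e^\top x_\eta\le v_\eta\le q_\eta(x)$. So $v_\eta\to v^*$, and every cluster point of $x_\eta$ is optimal. If there is no optimal point, then $\|x_\eta\|\to\infty$. Otherwise $q_\eta(x_\eta)\le q_\eta(x^*)$ gives $\|x_\eta\|\le\|x^*\|$, and the only cluster point is $x^*$. ∎

**Lemma 4.** *Let $T\to\infty$ and $\lambda=T^{1/3}$, with $\eta$ either fixed or equal to $1/\log T$. Then $\hat V-V(\eta,\lambda)\to0$ and $\hat x-x(\eta,\lambda)\to0$.*

*Proof.* Let $A$ be the matrix obtained by stacking the $A_i$. The map $y\mapsto y-\Pi_K(y)$ is 1-Lipschitz. Thus $\nabla J$ has Lipschitz constant at most $\eta+\lambda(\|A\|^2+2)$, which is at most $\lambda^2$ for large $T$.

Each step then decreases $J$ by at least $\|\nabla J\|^2/(2\lambda^2)$. Strong convexity gives $\|\nabla J\|^2\ge2\eta(J-V)$. Since $T=\lambda^3$,

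$$\tfrac\eta2\|\hat x-x(\eta,\lambda)\|^2\le\hat V-V\le\Big(1-\frac{\eta}{\lambda^2}\Big)^T(J(0)-V)\le\exp(-\eta\lambda)\Big(\lambda\varphi(0)+\frac{\|e\|^2}{2\eta}\Big).$$

In both cases the right side is $o(\eta)$. ∎

### A.4 Proof of Theorem 2

We may assume $\delta<1$.

**Measurability.** For fixed parameters, $\hat V$ and $\hat x$ are continuous functions of the program. By Lemmas 3 and 4, $v_\eta$ is Borel, and $x_\eta$ is Borel on the feasible programs. The targets are obtained from $v_{1/k}$ and $x_{1/k}$, $k\ge2$, by taking limits and testing whether a limit or a supremum is finite. So the targets and their domains are Borel.

**The successful parameters.** Fix a program $I$, and abbreviate $V=V(\eta,\lambda)$ and $x=x(\eta,\lambda)$. Let $\mathcal T_I$ be the set of $(M,1/\eta,\lambda)\in(1,\infty)^3$ that satisfy all the applicable conditions below.

| Case | Condition |
|---|---|
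| $v^*=+\infty$ | $V\ge M+1$ |
| $v^*=-\infty$ | $V\le-M-1$ |
| $v^*$ finite | $\lvert V\rvert\le M-2$ and $\lvert V-v^*\rvert\le\delta/2$ |
| $v^*$ finite, not attained | $\lVert x\rVert\ge M+1$ |
| $v^*$ attained | $\lVert x\rVert\le M-2$ and $\lVert x-x^*\rVert\le\delta/2$ |

If the parameters lie in $\mathcal T_I$ and both errors in Lemma 4 are at most $\delta/2$, then (3) is $\delta$-correct.

Call a subset of $\mathbb R^3$ *eventual* if, for all large $s_1$, for all large $s_2$ (depending on $s_1$), for all large $s_3$ (depending on both), it contains $(s_1,s_2,s_3)$. A finite intersection of eventual sets is eventual, and hence nonempty. By Lemma 3, $\mathcal T_I$ is eventual.

**Part (i).** Let $\mathcal E_{M,k,T}$ be the set of programs on which $F_{T,1/k,M}$ is not $\delta$-correct. By the preceding paragraph and Lemma 4, at every program

$$\limsup_{M\to\infty}\ \limsup_{k\to\infty}\ \limsup_{T\to\infty}\ \mathbf 1_{\mathcal E_{M,k,T}}=0,$$

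where the limits run over integers. Three applications of the reverse Fatou lemma give the same identity for $\mathbb P(\mathcal E_{M,k,T})$. This proves (i).

**Part (ii).** For the fixed program $I$, the Tarski–Seidenberg theorem shows that $\varphi$, $V(\eta,\lambda)$, $x(\eta,\lambda)$ and $\mathcal T_I$ are semialgebraic. Membership in $\mathcal T_I$ is therefore determined by the signs of finitely many nonzero real polynomials in $(s_1,s_2,s_3)$.

Order monomials lexicographically by their degree in $s_3$, then in $s_2$, then in $s_1$. Each polynomial has the sign of its leading coefficient on an eventual set. These sets have a common point with $\mathcal T_I$. Hence every point at which all the polynomials have their leading signs belongs to $\mathcal T_I$.

Along the curve $(\log\log T,\log T,T^{1/3})$, the first coordinate tends to infinity, and each later coordinate outgrows every power of the preceding one. So each leading monomial dominates its polynomial, and the curve lies in $\mathcal T_I$ for large $T$. By Lemma 4, $F_T$ is $\delta$-correct on $I$ for large $T$. The statement about $\mathbb P$ follows by dominated convergence. ∎

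**Part (ii) fails for some convex sets.** Let $a_1,a_2,\dots$ be dense in the unit circle, and let $K\subset\mathbb R^3$ be the closed convex hull of the points $(a_j,j)$. For $b$ on the circle, consider the constraint $(b,x)\in K$ with $x$ free.

If it is feasible, some $(b,x)$ is a limit of convex combinations whose weights $w_j$ have bounded $\sum_jjw_j$. These weight sequences are tight, so $b=\sum_jw_ja_j$ for a probability vector $w$. Strict convexity of the disk forces $b=a_j$ for some $j$. Feasibility on the circle is thus the indicator of a countable dense set. By Baire's theorem, it is not a pointwise limit of continuous functions.

### A.5 Proof of Corollary 1

Let $\tau$ be the value at the center of a star, let $z$ be the vector at its leaves, and put $\nu=\|z\|$. The projection onto the second-order cone has center and leaf coordinates

$$\frac{(\tau+\nu)_++(\tau-\nu)_+}{2},\qquad z_\ell\,\frac{(\tau+\nu)_+-(\tau-\nu)_+}{2\max(\nu,|z_\ell|)},$$

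where $0/0=0$. The second expression is at most $|z_\ell|$ in absolute value. Both are therefore continuous in $(\tau,\nu,z_\ell)$ for $\nu\ge0$.

One layer of [SOCP] now performs one step of (2), with messages in the order prescribed there:

1. The variables send $x_j$ to all constraint nodes.
2. The leaves send $z_\ell^2$ to the center.
3. The center returns $(\tau,\nu)$.
4. All constraint nodes send their residuals $\rho$ to the variables. For a linear inequality, the residual is the positive part of its violation.

A variable stores $(e_j,l_j,r_j,x_j)$, with two more flags if bounds may be infinite. Every other node stores its feature and at most two numbers. One further layer forms the summands of $\hat V$ and $\|\hat x\|^2$. None of these functions depends on a dimension, and the proof of Theorem 2(ii) applies to each SOCP. ∎

## B Proof of Theorem 3

### B.1 General Sets and Stars

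**Lemma 5.** *If $H_y$ and $H_{y'}$ share a stable color, then every stable color occurs equally often in both. If in addition $(K,H)$ is admissible and $y'\in K$, then $y\in K$.*

*Proof.* A stable color determines the stable colors of the neighbors. By connectedness, the same colors occur in both copies. Counting the edges between two adjacent color classes shows that the ratio of their sizes is the same in both copies. The totals agree, so all class sizes agree.

Thus each port $p$ has a partner $p'$ with $(y,p)\sim(y',p')$. Under the additional hypotheses, $\Pi_K(y)_p=\Pi_K(y')_{p'}=y'_{p'}=y_p$. ∎

*Proof of (a).* Give all ports one label. Add a hub for each $\gamma\in\Gamma$, and give all hubs a second label. For each $(\gamma,p)\in\Gamma\times E$, add a node labeled $p$ that is adjacent to hub $\gamma$ and to port $\gamma p$. This graph is connected and has $2|\Gamma||E|$ edges, and $\Gamma$ acts on it by automorphisms.

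Suppose $(y,q)\sim(y',q')$. The neighbor $(\mathrm{id},q)$ of $q$ has the color of some neighbor $(\gamma,q)$ of $q'$, where $\gamma q=q'$. Their hubs have equal colors. Hence so do $(\mathrm{id},p)$ and $(\gamma,p)$ for every $p$, which gives $y'=\gamma y$. The claim follows because $\Pi_K$ commutes with $\gamma$. ∎

*Proof of (b).* On a star, $(y,p)\sim(y',p')$ holds exactly when some label-preserving permutation of the leaves takes $(y,p)$ to $(y',p')$. If $K$ is convex and invariant, then $\Pi_K$ commutes with these permutations, so the type is admissible. The converse follows from Lemma 5. ∎

### B.2 Upper Bounds for Matrix Cones

For a nonempty finite set $S$, let $\Delta_S$ be the graph whose nodes are the subsets of $S$ of size one, two or three, labeled by size. Join two sets when one is obtained from the other by deleting an element. The nodes $\{i\}$ and $\{i,j\}$ index the entries of a symmetric matrix.

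**Lemma 6.** *Fix an equitable partition of a disjoint union of graphs $\Delta_S$. Let $Z$ be a block-diagonal symmetric matrix, with one block for each graph, whose entries are constant on cells. Then $\theta(Z)$ has the same property for every function $\theta:\mathbb R\to\mathbb R$.*

*Proof.* Such matrices form a vector space containing the identity. Within a block, for $i\ne j$,

$$(Z^2)_{ii}=Z_{ii}^2+\sum_{k\ne i}Z_{ik}^2,\qquad (Z^2)_{ij}=Z_{ij}(Z_{ii}+Z_{jj})+\sum_{k\ne i,j}Z_{ik}Z_{jk}.$$

The cell of $\{i,j,k\}$ determines the multiset of the three values $Z_{ij},Z_{ik},Z_{jk}$. Together with $Z_{ij}$, it therefore determines $Z_{ik}Z_{jk}$. By equitability, both displayed expressions depend only on the cell of the entry.

The space is thus closed under squaring. By induction it contains all powers of $Z$, because $2Z^{k+1}=(Z^k+Z)^2-(Z^k)^2-Z^2$. Finally, $\theta$ agrees with a polynomial on the spectrum of $Z$. ∎

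*Upper bound in (c).* The gadget $\Delta_{[d]}$ is symmetric and has $2\binom d2+3\binom d3=\frac12d^2(d-1)$ edges. Suppose $(Y,p)\sim(Y',p')$. Apply Lemmas 5 and 6 to the stable partition of the two copies. They give $\operatorname{tr}Y^k=\operatorname{tr}Y'^k$ for all $k$, so $Y$ and $Y'$ are orthogonally conjugate.

The map $\Pi_K$ commutes with orthogonal conjugation. Hence $\Pi_K(Y)$ commutes with every orthogonal matrix that commutes with $Y$, and it acts as a scalar on each eigenspace of $Y$. So $\Pi_K(Y)=\theta(Y)$ for some $\theta$, and conjugation gives $\Pi_K(Y')=\theta(Y')$. Lemma 6 now yields $\Pi_K(Y)_p=\Pi_K(Y')_{p'}$. ∎

*Upper bound in (d).* Label the ports by size. For each nonempty $S\subseteq[d]$, add a copy of $\Delta_S$ consisting of non-ports, and join each of its entry nodes to the corresponding port. This gadget is connected and symmetric, and it has $O(2^dd^3)$ edges.

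Call $S$ a *witness* for $Y$ if the principal submatrix $Y_S$ is invertible and $\xi_S=-Y_S^{-1}\mathbf 1\ge0$. In that case $\xi_S^\top Y_S\xi_S=-\mathbf 1^\top\xi_S<0$.

Every non-copositive $Y$ has a witness. To see this, minimize $\xi^\top Y\xi$ over the simplex, and choose a minimizer with minimal support $S$. Regarding $\xi$ as a vector on $S$, we have $Y_S\xi=\kappa\mathbf 1$, where $\kappa<0$ is the minimum. A nonzero kernel vector of $Y_S$ would be orthogonal to $\mathbf 1$. Moving along it would shrink the support without changing the value. So $Y_S$ is invertible and $\xi_S=\xi/|\kappa|\ge0$.

Let $W(Y)=\sum_S\xi_S\xi_S^\top$, where $S$ runs over the witnesses and each term is padded with zeros. To verify the hypothesis of Lemma 1, let $Z_1,Z_2$ be copositive and put $(Y_1,Y_2)=P(Z_1,Z_2)$. We claim that $(W(Y_1),W(Y_2))$ is constant on cells.

The partition restricts to an equitable partition of the union of the copies $\Delta_S$. On this union the blocks $(Y_a)_S$, $a=1,2$, are constant on cells. By Lemma 6, so are their pseudoinverses and the projections onto their kernels. The cell of a node $\{i\}$ therefore determines the $i$-th row sum of the pseudoinverse.

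Since $\Delta_S$ is connected, the cell of any of its nodes determines which cells meet it, and hence whether $S$ is a witness. So the cell of an entry node determines its contribution to $W$. Each port sums these contributions over its neighbors, which proves the claim.

As $P$ is self-adjoint,

$$\sum_{a=1}^2\langle W(Y_a),Y_a\rangle=\sum_{a=1}^2\langle W(Y_a),Z_a\rangle\ge0.$$

Every witness contributes a negative term on the left. So there are no witnesses, and $Y_1,Y_2$ are copositive. ∎

### B.3 Supports in a Symmetric Gadget

Let $H$ be $\mathrm{Sym}(d)$-symmetric. Let $Q$ be its coarsest equitable partition in which every port is a singleton. For $u,v\in Q$, let $\mu(u,v)$ be the number of neighbors in $v$ of a node in $u$.

Call $\{u,v\}$ a *link* if $\mu(u,v)>0$, allowing $u=v$. There are at most as many links as edges. For every input, the WL colors are constant on the cells of $Q$, and they can be computed on $Q$ using the multiplicities $\mu$.

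**Lemma 7.** *The action of $\mathrm{Sym}(d)$ on the ports extends to an action on $Q$ that preserves labels and $\mu$.*

*Proof.* Fix $y$ with distinct entries, and let $\sigma\in\mathrm{Sym}(d)$. Both $H_y$ and $H_{\sigma y}$ have stable partition $Q$, and they have the same colors by symmetry and Lemma 5. Matching equal colors gives a permutation of $Q$ that extends $\sigma$ and preserves labels and $\mu$.

Such an extension is unique. Otherwise some nontrivial permutation of this kind would fix every port. Merging the cells along its cycles would give a coarser equitable partition with singleton ports. By uniqueness, the extensions form an action. ∎

We use the following consequence of Dixon & Mortimer (1996, Theorem 5.2B). *If $d\ge16$ and $1\le k\le d/4$, then every subgroup of $\mathrm{Sym}(d)$ of index less than $\binom dk$ contains the alternating group $\mathrm{Alt}([d]\setminus S)$ for some $S$ with $|S|<k$.*

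**Lemma 8.** *For such $d$ and $k$, suppose $H$ has fewer than $\binom dk$ edges. Then each $u\in Q$ has a support $s(u)\subseteq[d]$ with the following properties:*

- *$\mathrm{Alt}([d]\setminus s(u))$ fixes $u$, and $s(\sigma u)=\sigma s(u)$ for all $\sigma$;*
- *$s(p)=p$ for every port $p$;*
- *$|s(u)\cup s(v)|<k$ for every link $\{u,v\}$.*

*Proof.* The orbit of a link has fewer than $\binom dk$ elements, so its stabilizer contains some $\mathrm{Alt}([d]\setminus S)$ with $|S|<k$. This group has no subgroup of index two, so it fixes both ends of the link.

Every cell $u$ lies in a link. Hence the family of sets $S$ with $|S|<k$ for which $\mathrm{Alt}([d]\setminus S)$ fixes $u$ is nonempty. It is closed under intersection, since the alternating groups on two overlapping sets of size at least three generate the alternating group on their union. Its least member $s(u)$ has the stated properties. ∎

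### B.4 Lower Bound for the Semidefinite Cone

Suppose $H$ has fewer than $3\binom d3$ edges. Since $3\binom d3\le\binom d4$ for $d\ge16$, Lemma 8 applies with $k=4$. We first show that

$$\mu(u,v)>0\ \text{ and }\ |s(v)|=2\quad\Longrightarrow\quad s(u)\subseteq s(v).\tag{4}$$

If not, $R=s(u)\cup s(v)$ has three elements. A 3-cycle on $R$ cannot fix the unordered pair $\{s(u),s(v)\}$: having odd order, it would fix both members, but it moves $s(v)$. So the orbit of this pair contains at least three pairs with union $R$, and likewise for every other 3-set. This requires at least $3\binom d3$ links, a contradiction.

For a 2-regular graph $X$ on $[d]$, color each $u\in Q$ by

$$\chi_X(u)=\big(\text{the }\mathrm{Alt}(d)\text{-orbit of }u,\ \ \mathbf 1[s(u)\text{ is an edge of }X]\big).$$

We claim that $\chi_X(u)$ determines the total multiplicity from $u$ into each color, by a rule that does not depend on $X$.

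Fix an orbit $\mathcal O$. For a 2-set $D$, let $w(D)=\sum_{v\in\mathcal O,\,s(v)=D}\mu(u,v)$. By (4), $w(D)=0$ unless $D\supseteq s(u)$. The group $\mathrm{Alt}([d]\setminus s(u))$ fixes $u$ and is transitive on the 2-sets containing $s(u)$. So $w$ has a common value on these sets, which depends only on $\mathcal O$ and the orbit of $u$.

The multiplicity into the color $(\mathcal O,1)$ is this value times the number of edges of $X$ containing $s(u)$. For $|s(u)|=0,1,2,3$, that number is, respectively,

$$d,\qquad 2,\qquad \mathbf 1[s(u)\text{ is an edge of }X],\qquad 0 .$$

The total multiplicity into $\mathcal O$ depends only on the orbit of $u$, so subtraction handles the color $(\mathcal O,0)$. This proves the claim.

Let $X=C_4\sqcup C_{d-4}$. Let $X'=C_d$ if $d$ is odd, and $X'=C_3\sqcup C_{d-3}$ if $d$ is even. The adjacency matrix $A_X$ has least eigenvalue $-2$. Since $X'$ has no bipartite component, $A_{X'}$ has least eigenvalue $-\tau>-2$. Thus $Y'=A_{X'}+\tau I$ is positive semidefinite and $Y=A_X+\tau I$ is not.

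By the claim, $\chi_X$ and $\chi_{X'}$ define an equitable partition of $H_Y\sqcup H_{Y'}$, and the initial colors are constant on its cells. The two copies of port $\{1\}$ lie in one cell, so they have the same stable color. By Lemma 5, $(\mathbb S^d_+,H)$ is not admissible. This completes (c). ∎

### B.5 Lower Bound for the Copositive Cone

**Two graphs.** We use a version of the construction of Cai et al. (1992). There is $h>0$ such that, for every large even $q$, some cubic graph $B$ on $q$ vertices has at least $h|U|$ edges leaving every vertex set $U$ with $|U|\le q/2$ (Bollobás, 1988).

Take the largest even $q\le d/4$, and put $k=\lfloor cd\rfloor$ for a small constant $c>0$. Deleting $j<k$ vertices from $B$ leaves a *giant* component with more than $q/2$ vertices. Otherwise expansion would give $h(q-j)\le3j$, which is false for small $c$.

For $t:V(B)\to\mathbb F_2$, let $X_t$ have the vertices $(z,a)$, where $z\in V(B)$ and $a$ assigns bits with sum $t(z)$ to the three edges at $z$. Two vertices are adjacent if they assign different bits to a common edge. An independent set has at most $q$ vertices, and it can have $q$ only if all the parity equations have a common solution.

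Take $X=X_0$ and $X'=X_t$, where $t$ is the indicator of one vertex. Add isolated vertices to both and identify their vertex sets with $[d]$. The equations for $X$ are solvable, whereas those for $X'$ sum to $0=1$. Hence the independence numbers satisfy $\alpha(X')<\alpha(X)$.

By Motzkin & Straus (1965), the minimum of $\xi^\top(I+A_G)\xi$ over the simplex is $1/\alpha(G)$ for every graph $G$. So, of the matrices

$$Y=\alpha(X')(I+A_X)-\mathbf 1\mathbf 1^\top,\qquad Y'=\alpha(X')(I+A_{X'})-\mathbf 1\mathbf 1^\top,$$

only $Y'$ is copositive.

**Partial isomorphisms.** For an assignment $\phi$ of bits to the edges of $B$, let $\partial\phi(z)$ be its sum at $z$. Consider a map $\pi$ from fewer than $k$ vertices of $X$ to $X'$, and let $U$ be the set of vertices of $B$ underlying its domain. Call $\pi$ *good* if it preserves the added vertices and acts on the others by $(z,a)\mapsto(z,a+\phi)$, where $\partial\phi=t+\mathbf 1_{z_0}$ for some $z_0$ in the giant component of $B-U$.

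Good maps preserve equality, adjacency and non-adjacency. The empty map is good, and restrictions of good maps are good.

Let $\pi$ be good, with fewer than $k-1$ vertices in its domain. For each $z\in V(B)$, add to $\phi$ a path in $B-U$ from $z_0$ to the giant component of $B-(U\cup\{z\})$. Use the resulting assignment to translate the vertices over $z$. The path meets no edge at $U$, so this translation is compatible with $\pi$. We obtain a bijection $X\to X'$ that extends $\pi$, such that adding any one of its pairs to $\pi$ gives a good map.

Iterating, let $\pi$ be any good map, with domain $D$. There is a bijection $\bar a\mapsto\bar a'$ from the injective $(k-1-|D|)$-tuples outside $D$ to those outside $\pi(D)$, such that each extension of $\pi$ by $\bar a\mapsto\bar a'$ is good.

**Transfer to the gadget.** Suppose $H$ has fewer than $\binom dk$ edges, so that Lemma 8 applies. We prove the following by induction on the round: if $\sigma\in\mathrm{Alt}(d)$ restricts to a good map on $s(u)$, then $u$ in $H_Y$ and $\sigma u$ in $H_{Y'}$ have the same color.

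The initial colors agree because $\sigma$ preserves labels and good maps are partial isomorphisms. For the inductive step, use the bijection of tuples for $D=s(u)$. Extend each of the resulting good maps to an even permutation $\sigma_{\bar a}$. Since $\sigma^{-1}\sigma_{\bar a}$ is even and fixes $D$ pointwise, $\sigma_{\bar a}u=\sigma u$.

The permutation $\sigma_{\bar a}$ maps the cells supported in $D\cup\bar a$ bijectively onto those supported in $\sigma D\cup\bar a'$. It preserves the multiplicity from $u$, the number $j(v)=|s(v)\setminus D|$ and, by induction, the current color.

By Lemma 8, each $v$ linked to $u$ is supported in $D\cup\bar a$ for a positive number $N_{j(v)}$ of tuples, and this number depends only on $j(v)$. Sum $\mu(u,v)/N_{j(v)}$ over all tuples and all such $v$ of a given color. The result is the multiplicity from $u$ into that color. By the bijections above, it equals the multiplicity from $\sigma u$ into the same color. This completes the induction.

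Apply the statement to a good map defined on one vertex. It shows that $H_Y$ and $H_{Y'}$ share a stable color. By Lemma 5, $H$ is not admissible for the copositive cone. Hence every admissible symmetric gadget has at least $\binom d{\lfloor cd\rfloor}=2^{\Omega(d)}$ edges, which completes (d). ∎
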